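# Post-clustering Inference under Unknown Stationary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-Delgado *et al.* extended selective tests for a difference in cluster means to matrix normal data. Their guarantees need a known compound symmetry covariance between observations, and an independent copy of the data when the covariance between features is estimated. We construct a test that uses a single matrix normal sample, with both covariances and all the means unknown. It controls the selective type I error in finite samples after any clustering algorithm, uniformly over all stationary covariances between observations, with no bound on their scale, range or condition number. We then determine the cost of this protection when the dependence is only known to be stationary with range $m=\lceil n^\gamma\rceil$, $0<\gamma\le1$. Consider a balanced two-component mixture in fixed dimension, with independent labels, unit spherical noise whose temporal covariance is well conditioned, and squared separation $\beta\log m$. After 2-means, our test, run with the exact stability margin of the clustering, is consistent for $\beta>4$. For $\beta<4$, no valid selective test has asymptotic power above its level. For $\gamma<1$, we also give a data fission test that is valid over the same class. It is consistent for every $\beta>0$ once the randomization variance exceeds an explicit constant.

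## 1 Introduction

Clusters are built to look different, so a classical two-sample test cannot be used to compare them. Conditional selective inference [12, 16] addresses this by controlling the error given the output of the algorithm. Gao *et al.* [13] obtained such a test for hierarchical clustering of independent Gaussian observations, and Chen and Witten [7] treated $k$-means. Motivated by simulations of protein conformations, González-Delgado *et al.* [14] considered the model

$$X\sim\mathcal{MN}_{n\times p}(\mu,U,\Sigma),\tag{gen-MN}$$

where $U\succ0$ is the covariance between observations and $\Sigma\succ0$ is the covariance between features. They obtained an exact test for known $\Sigma$ and known compound symmetry $U$. They also proposed an asymptotic version in which $\Sigma$ is over-estimated from an independent copy of $X$.

This leaves open the case of a single trajectory whose serial dependence and feature covariance are both unknown. The authors of [14] regard the joint estimation of the two matrices as unfeasible. They also ask whether the conditional approach loses more power than data fission [17], and note that a practical comparison requires guarantees under unknown covariance for both methods.

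Other work removes some of these restrictions. Yun and Barber [23] allow an unknown spherical $\Sigma$, and Chen and Gao [6] allow an arbitrary unknown $\Sigma$. Both assume independent observations and test the stronger hypothesis that all observations in the two clusters share one mean. Miyata *et al.* [19] allow correlated entries, with a covariance that is known or plugged in. Asymptotic tests exist for panel data, where each clustered unit is observed repeatedly [1]. Among randomized methods, Dharamshi *et al.* [8] split a Gaussian vector of unknown covariance into dependent folds and use their conditional likelihood, and [9] gives asymptotic tests for independent observations. We know of no finite-sample post-clustering test for unrestricted stationary dependence, nor of a detection threshold for this problem.

Let $\mathcal T(m)$ be the set of positive definite $n\times n$ Toeplitz matrices with $U_{ij}=0$ for $|i-j|\ge m$. The class $\mathcal T(n)$ contains every non-degenerate stationary model, including compound symmetry, auto-regressive and long-memory models. We give a finite-sample test that is valid over $\mathcal T(m)$, or any other prescribed class, with $\mu$ and $\Sigma$ unrestricted. For 2-means and the mixture of Section 4, we show that testing over $\mathcal T(m)$ has a sharp threshold at squared separation $4\log m$. The lower bound covers every valid test, whatever its statistic and conditioning set. When $m=\lceil n^\gamma\rceil$ with $\gamma<1$, data fission succeeds below this threshold, which answers the comparison question of [14] in this model.

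The test does not estimate $U$ and $\Sigma$. It needs an upper bound on one scalar, and we show that the clustered sample supplies this bound conditionally on the clustering.

The rest of the paper has four parts.

- Section 2 bounds the $p$-value for known covariances in terms of the stability of the clustering.
- Section 3 proves the conditional over-estimation result and derives the test.
- Section 4 establishes the threshold and the comparison with data fission.
- Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2 Selective inference for clustering under known dependence

### 2.1 Problem setting

We write $v_i$ for the $i$-th row of a matrix $v$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The $\chi^2_p$ distribution has survival function $\bar G_p$ and $t$-quantile $\chi_p^2(t)$.

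A clustering algorithm $\mathcal C$ is a measurable map from $\mathbb R^{n\times p}$ to the unordered partitions of $[n]=\{1,\dots,n\}$. Fix a partition $\mathcal P$ into $K$ clusters and two clusters $\mathcal G_1,\mathcal G_2\in\mathcal P$. Put

$$\nu=\frac{\mathbf 1_{\mathcal G_1}}{|\mathcal G_1|}-\frac{\mathbf 1_{\mathcal G_2}}{|\mathcal G_2|},\qquad d=X^T\nu .$$

Let $\Pi$ be the orthogonal projection that subtracts the cluster means, and let $H$ be the one that subtracts the overall mean. As in [13, 14], the null hypothesis is

$$\mu^T\nu=0,\tag{H0}$$

so the means may vary freely within clusters.

**Definition 2.1.** Let $\mathcal U$ be a class of positive definite matrices. A test has *selective level $\alpha$ over $\mathcal U$* if

$$\mathbb P\big(\text{reject (H0)}\mid \mathcal C(X)=\mathcal P\big)\le\alpha$$

for every $\mathcal P$ of positive probability, every pair of its clusters, every $\mu$ satisfying (H0), every $U\in\mathcal U$ and every $\Sigma\succ0$.

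Averaging over partitions gives the guarantee conditional on $\{\mathcal G_1,\mathcal G_2\in\mathcal C(X)\}$ used in [13, 14]. For two clusters the definitions coincide. Throughout, $0<\alpha<1$.

### 2.2 The margin of a clustering

Define the radius of a matrix and the *margin* of a data set by

$$\operatorname{rad}(v)=\min_c\max_i\|v_i-c\|,\qquad g(x)=\inf\{\operatorname{rad}(x'-x):\mathcal C(x')\ne\mathcal C(x)\}.$$

Lower bounds on the margin are often explicit, because a perturbation of radius $t$ changes each pairwise distance by at most $2t$. For single linkage cut at $K$ clusters, $g(x)$ is at least a quarter of the gap between the two Euclidean merge heights on either side of the cut. For complete or average linkage, it is at least a quarter of the amount by which the smallest between-cluster distance exceeds the largest within-cluster distance.

Suppose first that $U$ and $\Sigma$ are known. Using the oblique decomposition of [16], set

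$$R^2=\frac{d^T\Sigma^{-1}d}{\nu^TU\nu},\qquad X(t)=X+\Big(\frac{\sqrt t}{R}-1\Big)\frac{U\nu\, d^T}{\nu^TU\nu},\qquad \mathcal S=\{t>0:\mathcal C(X(t))=\mathcal P\}.$$

Let $\mathsf p_{U,\Sigma}$ be the mass that the $\chi^2_p$ distribution truncated to $\mathcal S$ gives to $[R^2,\infty)$.

**Proposition 2.1.** *For any $U,\Sigma\succ0$, under (H0) and given $\mathcal C(X)=\mathcal P$, the variable $\mathsf p_{U,\Sigma}$ is uniform. For any $\mu$, almost surely on this event,*

$$\mathsf p_{U,\Sigma}\le \bar G_{p\vee2}(T),\qquad T=\frac{\min\{g(X),\|d\|/2\}\,\|d\|}{\operatorname{tr}(\Sigma)\operatorname{rad}(U\nu)}.\tag{1}$$

The uniformity follows from the standard argument of [13, 16]. The use of (1) is that the unknown matrices enter it through a single number.

## 3 Unknown dependence structures

### 3.1 Over-estimation from the clustered sample

Call $\mathcal P$ *admissible* for $\mathcal U$ if

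$$\theta(\mathcal P)=\inf_{U\in\mathcal U}\frac{\operatorname{tr}(\Pi U)}{\operatorname{tr}(HU)}>0 .$$

This says that the noise cannot lie almost entirely between the clusters. For a matrix or vector $v$ with zero column sums, define

$$\|v\|_{\mathcal U}=n\sup_{U\in\mathcal U}\frac{\operatorname{rad}(Uv)}{\operatorname{tr}(\Pi U)}.$$

For admissible $\mathcal P$ this is a finite seminorm, since $\operatorname{rad}(Uv)\le\|HUHv\|_F\le\operatorname{tr}(HU)\|v\|_F$. The denominator in (1) is at most $\sigma^2\|\nu\|_{\mathcal U}$, where

$$\sigma^2=\frac1n\operatorname{tr}(\Pi U)\operatorname{tr}(\Sigma).$$

It remains to bound $\sigma$. Fix a tuning constant $w>0$, which may depend on $\mathcal P$, and put

$$\hat\sigma(x)=\max\Big\{\frac{\|\Pi x\|_F}{\sqrt n},\ \frac{\|\Pi x\|_{\mathcal U}}{w}\Big\}.\tag{hat-sigma}$$

Let $k\ge1$ satisfy $\operatorname{tr}(\Pi U)\ge k\|\Pi U\Pi\|$ for all $U\in\mathcal U$. The choice $k=1$ is always allowed. For $0<\delta<1$, set

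$$L=k\big((2e/\delta)^{1/k}-1\big),\qquad \kappa=4L+8L^2/k.$$

Then $L\le 2e/\delta$, and $L\to\log(2e/\delta)$ as $k\to\infty$.

**Theorem 3.1.** *Let $\mathcal C$ be any clustering algorithm, and let $\mathcal P$ be an admissible partition of positive probability. Under (gen-MN), for every $\mu$, every $U\in\mathcal U$ and every $\Sigma\succ0$,*

$$\mathbb P\Big(\kappa\hat\sigma^2(X)\le\sigma^2\ \text{ and }\ g(X)>\frac{4Lw}{n}\hat\sigma(X)\ \Big|\ \mathcal C(X)=\mathcal P\Big)\le\delta.$$

Selection can make residuals artificially small. The theorem says that this rarely happens together with a large margin, however improbable the selection event is. The proof dilates the residuals in a direction adapted to the unknown mean.

### 3.2 A selective test

Take $\delta=\alpha/2$. Reject (H0) when $\mathcal P$ is admissible and

$$g(X)>\frac{4Lw}{n}\hat\sigma(X),\qquad \min\Big\{g(X),\frac{\|d\|}2\Big\}\|d\|>\kappa\,\hat\sigma^2(X)\,\|\nu\|_{\mathcal U}\,\chi^2_{p\vee2}(1-\alpha/2).\tag{margin}$$

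**Theorem 3.2.** *Under (gen-MN), for every $n$, $p$, clustering algorithm and class $\mathcal U$, the test (margin) has selective level $\alpha$ over $\mathcal U$. This remains true if $g$ is replaced by a lower bound, or $\|\cdot\|_{\mathcal U}$ by an upper bound.*

Dividing the error between a nuisance bound and a test follows Berger and Boos [4]. Fithian *et al.* [12, Section 4.2] observed that, with unrestricted means and unknown variance, conditioning on sufficient statistics leaves no useful test. Theorem 3.2 avoids this obstacle by allowing the test to be conservative.

For two clusters, admissibility is exactly the condition under which sufficiently tight clusters can be declared different.

**Proposition 3.3.** *Let $K=2$. Suppose that, for some $M_0$, the algorithm returns $\mathcal P$ whenever $\|x^T\nu\|>M_0\|\Pi x\|_F$. The following are equivalent.*

*(i) The partition $\mathcal P$ is admissible for $\mathcal U$.*

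*(ii) For some $M\ge M_0$, a test of selective level $\alpha$ over $\mathcal U$ rejects whenever $\|x^T\nu\|>M\|\Pi x\|_F$.*

The necessity of (i) rests on the concentration phenomenon studied for autocorrelation-robust tests in [21].

### 3.3 Stationary dependence between observations

For stationary classes the seminorm is controlled by a periodogram. Put

$$F_m(v)=\max_{I}\ \sup_\omega\Big\|\sum_{j\in I}v_je^{\mathrm ij\omega}\Big\|,$$

where $I$ runs over the intervals of $[n]$ of length at most $2m$. Write $\mathbf e_\omega=(e^{\mathrm ij\omega})_{j\le n}$.

**Lemma 3.4.** *Let $\mathcal U=\mathcal T(m)$, and let $v$ have zero column sums.*

*(i) One may take $k=\max\{1,n/(2m)-K\}$. If $m\le n/(4K)$, then $\mathcal P$ is admissible and $\|v\|_{\mathcal U}\le2F_m(v)$.*

*(ii) For every $m$, we have $\theta(\mathcal P)\ge\inf_{0<\omega\le\pi}\|\Pi\mathbf e_\omega\|^2/\|H\mathbf e_\omega\|^2$. This is positive whenever two consecutive observations share a cluster.*

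*(iii) For every $m$ and admissible $\mathcal P$, we have $\|v\|_{\mathcal U}\le20F_n(v)/\theta(\mathcal P)$. For any $\mathcal P$ with $K=2$, we have $\theta(\mathcal P)\ge1-10F_n(\nu)^2/(n\|\nu\|^2)$.*

With the margin bounds of Section 2.2, this makes (margin) an explicit test after hierarchical clustering, even when nothing is known about $U$ beyond stationarity.

## 4 Power analysis

### 4.1 A sharp threshold for 2-means

**Assumption 4.1.** The parameters $p$, $\gamma\in(0,1]$, $\beta>0$ and $c_0\in(0,1]$ are fixed, and $n\to\infty$. We set $m=\lceil n^\gamma\rceil$ and $\Delta^2=\beta\log m$. The data are

$$X=\frac\Delta2\,z\,u_0^T+\varepsilon,\qquad \varepsilon\sim\mathcal{MN}_{n\times p}(0,U_0,I_p).\tag{mix}$$

Here $u_0$ is a unit vector, and the $z_i$ are independent uniform signs, independent of $\varepsilon$. The matrix $U_0\in\mathcal T(m)$ has unit diagonal and eigenvalues in $[c_0,1/c_0]$.

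**Assumption 4.2.** The algorithm is translation invariant and returns two non-empty clusters. Each observation is at least as close to the mean of its own cluster as to the other mean. The within-cluster sum of squares is at most a fixed multiple of its minimum.

Exact 2-means satisfies Assumption 4.2. So does Lloyd's algorithm run to convergence from a translation invariant constant-factor approximation. For every $\beta>0$, such algorithms mislabel a vanishing fraction of the observations (Lemma A.3). The selected null is therefore false with probability tending to one. Power refers to the rejection probability under (mix).

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold.*

*(i) If $\beta>4$, the test (margin), with $\mathcal U=\mathcal T(m)$, $w=\sqrt m$, $k=1$ and the exact margin $g$, has power tending to one.*

*(ii) If $\beta<4$, every sequence of possibly randomized tests of selective level $\alpha$ over $\mathcal T(m)$ has power at most $\alpha+o(1)$.*

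*(iii) If $U_0=I_n$, the $p$-value $\mathsf p_{I_n,I_p}$ for known covariances tends to zero in probability for every $\beta>0$.*

Thus the threshold is a cost of not knowing the covariances, and it is paid even when the observations happen to be independent. For unrestricted stationary dependence it is $\Delta^2=4\log n$.

The constant comes from comparing two scales. The observation closest to the cluster boundary lies at distance about $m^{\beta/8}/n$ from it. An unknown matrix of $\mathcal T(m)$ with bounded norm can make a coordinate of $U\nu$ about as large as $\sqrt m/n$. Under the null, the whole difference in means can then be produced by pressing one observation against the boundary, where it stays at distance about $\sqrt m/n$. For $\beta<4$, many observations are that close anyway, so one more cannot be detected.

### 4.2 Comparison with data fission

Fix $\tau>0$, and let $Z$ be a matrix of independent standard normal entries, independent of $X$. Following [17, 22], cluster $Y=X+\tau Z$. Define $\nu$, $\Pi$ and $K$ from $\mathcal C(Y)$, and keep $d=X^T\nu$. When the covariance is unknown, $X$ cannot be split into independent parts [8]. We check instead that the added noise dominates the unknown noise.

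Let $n_b=\lfloor n/(3m)\rfloor$, and let $I_j=3m(j-1)+[2m]$ for $j\le n_b$. Consider the maximum of a Bartlett spectral estimate [3],

$$\hat f(v)=\sup_\omega\frac1{2mn_b}\sum_{j=1}^{n_b}\Big\|\sum_{t\in I_j}v_te^{\mathrm it\omega}\Big\|^2 .$$

Reject (H0) when $n_b>K$ and

$$8n_b\,\hat f(\Pi X)\le\tau^2\chi^2_{n_b-K}(\alpha),\qquad \|d\|>\tau\|\nu\|\Big(\|Z\|+\sqrt{2\chi_p^2(1-\alpha)}\Big).\tag{fission}$$

**Theorem 4.2.** *(i) Under (gen-MN), for any algorithm, $\tau>0$, $\mu$, $U\in\mathcal T(m)$ and $\Sigma\succ0$, the conditional probability given $Y$ that (fission) rejects a true null is at most $\alpha$.*

*(ii) Under Assumptions 4.1 and 4.2, if $\gamma<1$ and $\tau^2>8p/c_0$ is fixed, the power of (fission) tends to one for every $\beta>0$.*

For $\gamma<1$ and $\beta<4$, the partitions $\mathcal C(X)$ and $\mathcal C(Y)$ agree on all but a vanishing fraction of the observations. Yet no valid test has asymptotic power above $\alpha$ for the first, while (fission) is consistent for the second.

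## 5 Discussion

Valid inference under (gen-MN) requires neither a known covariance matrix nor a second copy of the data. Stationarity is enough, and the resulting test attains the optimal threshold for 2-means under (mix). In that model, with $\gamma<1$, randomizing before clustering removes a loss of power that no choice of conditioning set can remove.

The results have limits. They assume Gaussian noise. The constants in (margin) are conservative, particularly for $k=1$, and we have not studied them numerically. Theorem 4.1(i) uses the exact 2-means margin, for which we give no efficient algorithm. The lower bound uses irregular null means and ill-conditioned covariances, so it does not cover classes with bounded condition number or the stronger null of [6, 23]. Sharp thresholds for persistent labels and for hierarchical clustering remain open, as does the effect of randomization when $m=n$.

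## Appendix A. Proofs

### A.1 Proofs of Section 2

*Proof of Proposition 2.1.* The matrix $X^\circ=X-U\nu d^T/(\nu^TU\nu)$ is uncorrelated with $d$, hence independent of it. Under (H0), $R^2\sim\chi^2_p$ is independent of $(X^\circ,d/R)$, and this pair determines $\mathcal S$. Given the pair and the selection event, $R^2$ follows the truncated distribution. This proves uniformity.

For (1), we may assume $g(X)>0$. Put

$$\epsilon=\frac{\min\{g(X),\|d\|/2\}\,\nu^TU\nu}{\|d\|\operatorname{rad}(U\nu)}.$$

The entries of $\nu$ sum to zero and their absolute values sum to two. Hence $\nu^TU\nu\le2\operatorname{rad}(U\nu)$, and $\epsilon\le1$. If $1-\epsilon<\sqrt t/R\le1$, then $\operatorname{rad}(X(t)-X)<g(X)$. Also $\epsilon R^2\ge T$, because $d^T\Sigma^{-1}d\ge\|d\|^2/\operatorname{tr}\Sigma$. Therefore $T\le R^2$ and $\mathcal S\supset(R^2-T,R^2]$, which gives

$$\mathsf p_{U,\Sigma}\le\bar G_p(R^2)/\bar G_p(R^2-T).$$

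For $p\ge2$ the hazard rate of $\chi^2_p$ is non-decreasing, so the ratio is at most $\bar G_p(T)$. For $p=1$ the hazard rate is at least $1/2$, so the ratio is at most $e^{-T/2}=\bar G_2(T)$. ∎

### A.2 Proofs of Section 3

**Lemma A.1.** *Let $X\sim\mathcal N(\mu,\Omega)$ in a Euclidean space, with $\Omega\succ0$. Let $\Pi\neq0$ be an orthogonal projection, let $N\ge\|\cdot\|$ be a norm on its range, and let $\eta,r>0$. Let $A$ and $B$ be Borel sets. Suppose that every $x\in B$ satisfies $N(\Pi x)\le r$ and*

$$x+\eta\Omega v\in A\quad\text{for all }v\in\operatorname{range}\Pi\text{ with }N(v)\le4N(\Pi x).$$

*Then, with $D=4\eta r^2+8\eta^2r^2\|\Pi\Omega\Pi\|$,*

$$\mathbb P(X\in B)\le\frac{2e^{D}}{\det(I+\eta\Pi\Omega\Pi)}\,\mathbb P(X\in A).$$

*Proof.* Let $v_*$ maximize $\langle\mu,\cdot\rangle$ on the unit sphere of $N$, and write $\psi=N\circ\Pi$. For $c\in\{1,3\}$, define

$$v_c(x)=\Pi x+c\,\psi(x)v_*,\qquad T_c(x)=x+\eta\Omega v_c(x).$$

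Since $N(v_c)\le4\psi$, we have $T_c(B)\subset A$. Since $|\langle\mu,\Pi x\rangle|\le\psi(x)\langle\mu,v_*\rangle$, we have $\langle\mu,v_c\rangle\ge0$. On $B$, the density $f$ of $X$ therefore satisfies

$$\log\frac{f(T_cx)}{f(x)}=-\eta\langle\Pi x,v_c\rangle+\eta\langle\mu,v_c\rangle-\frac{\eta^2}2\langle v_c,\Omega v_c\rangle\ge-D.$$

Put $M=I+\eta\Omega\Pi$, so that $\det M=\det(I+\eta\Pi\Omega\Pi)>0$. With $b=\eta M^{-1}\Omega v_*$, we have $T_c=MS_c$, where $S_c(x)=x+c\psi(x)b$. The Lipschitz map $S_c$ has Jacobian determinant $J_c=1+c\,\partial_b\psi$ almost everywhere. It preserves each line parallel to $b$ and acts on that line as a convex function. It is therefore injective on $\{J_c>0\}$ and on $\{J_c<0\}$.

The change of variables formula for Lipschitz maps [10, Section 3.3], applied on each of these sets, gives

$$e^{-D}\det M\int_B(J_c)_\pm\,f\le\mathbb P(X\in A).$$

Finally, $3J_1-J_3=2$, so $2\le3(J_1)_++(J_3)_-$. Integrating this inequality against $f$ over $B$ proves the lemma. ∎

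*Proof of Theorem 3.1.* Apply Lemma A.1 to $\mathbb R^{n\times p}$ with the Frobenius norm and $\Omega v=Uv\Sigma$. Let $A=\{\mathcal C=\mathcal P\}$, and let $B$ be its intersection with the event in the theorem. Take

$$N=\sqrt n\,\hat\sigma,\qquad t=n\sigma^2=\operatorname{tr}(\Pi\Omega\Pi),\qquad\eta=L/t,\qquad r^2=t/\kappa.$$

For $x\in B$ we have $N(\Pi x)\le r$. If $N(v)\le4N(\Pi x)$, then

$$\operatorname{rad}(\eta Uv\Sigma)\le\eta\operatorname{tr}(\Sigma)\operatorname{rad}(Uv)\le\frac Ln\|v\|_{\mathcal U}\le\frac{4Lw}n\hat\sigma(x)<g(x).$$

So the hypotheses of the lemma hold. Since $\|\Pi\Omega\Pi\|\le t/k$, we have $D\le1$. The eigenvalues of $\eta\Pi\Omega\Pi$ lie in $[0,L/k]$ and sum to $L$. By concavity of the logarithm, the determinant is at least $(1+L/k)^k=2e/\delta$. ∎

*Proof of Theorem 3.2.* If the test rejects and $\kappa\hat\sigma^2\le\sigma^2$, the event of Theorem 3.1 occurs. If it rejects and $\kappa\hat\sigma^2>\sigma^2$, then $T>\chi^2_{p\vee2}(1-\alpha/2)$, so $\mathsf p_{U,\Sigma}\le\alpha/2$ by (1). Each event has conditional probability at most $\alpha/2$. The replacements in the statement only shrink the rejection region. ∎

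*Proof of Proposition 3.3.* Assume (i), and let $\|x^T\nu\|>M\|\Pi x\|_F$. Any perturbation $v$ satisfies $\|v^T\nu\|\le2\operatorname{rad}(v)$ and $\|\Pi v\|_F\le\sqrt n\operatorname{rad}(v)$. Hence $g(x)\ge\epsilon\|x^T\nu\|$ for all large $M$, with $\epsilon>0$ depending only on $n$ and $M_0$. By equivalence of norms, $\hat\sigma(x)\le C\|x^T\nu\|/M$, with $C$ independent of $x$ and $M$. So (margin) rejects once $M$ is large.

If (i) fails, take $\mu=0$, $\Sigma=I_p$ and $U_j\in\mathcal U$ with $\operatorname{tr}(\Pi U_j)/\operatorname{tr}(HU_j)\to0$. Then $\mathbb E\|\Pi X\|_F^2=p\operatorname{tr}(\Pi U_j)$. The coordinates of $d/\|\nu\|$ are centered normal with variance $\operatorname{tr}(HU_j)-\operatorname{tr}(\Pi U_j)$. Thus $\|\Pi X\|_F/\|d\|\to0$ in probability, and any test with the rejection property in (ii) has selective size one. ∎

*Proof of Lemma 3.4.* By the Carathéodory–Toeplitz representation [11], $U=\int\mathbf e_\omega\mathbf e_\omega^*\,d\Gamma(\omega)$ for a positive measure $\Gamma$ on $[-\pi,\pi]$ of mass $U_{11}$.

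(i) We have $\|U\|\le2mU_{11}$ and $\operatorname{tr}(\Pi U)\ge nU_{11}-K\|U\|$. This gives the value of $k$, and $\operatorname{tr}(\Pi U)\ge nU_{11}/2$ when $m\le n/(4K)$. Inserting the representation in $(Uv)_i=\sum_{|j-i|<m}U_{ij}v_j$ gives $\|(Uv)_i\|\le U_{11}F_m(v)$.

(ii) Both traces are integrals against $\Gamma$, which gives the bound. If two consecutive indices share a cluster, then $\|\Pi\mathbf e_\omega\|^2\ge|e^{\mathrm i\omega}-1|^2/2$, while $\|H\mathbf e_\omega\|^2\le n^3|e^{\mathrm i\omega}-1|^2$.

(iii) Put $\chi(\omega)=\min\{1,n|\omega|/2\}$, $j_0=(n+1)/2$ and $\hat v(\omega)=\sum_jv_je^{\mathrm i(j-j_0)\omega}$. Since $\hat v(0)=0$, Bernstein's inequality for trigonometric polynomials gives $\|\hat v(\omega)\|\le\chi(\omega)F_n(v)$. Also $|e^{\mathrm i(j-j_0)\omega}-1|\le2\chi(\omega)$. Therefore

$$\operatorname{rad}(Uv)\le2F_n(v)\int\chi^2d\Gamma,\qquad \nu^TU\nu\le F_n(\nu)^2\int\chi^2d\Gamma.$$

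Next,

$$\|H\mathbf e_\omega\|^2=\frac4n\sum_{r=1}^{n-1}(n-r)\sin^2\frac{r\omega}2=n-\frac{\sin^2(n\omega/2)}{n\sin^2(\omega/2)}.$$

For $n|\omega|\le\pi$, the first expression is at least $n^3\omega^2/(4\pi^2)$. For $n|\omega|\ge\pi$, the second is at least $n/2$. Hence $\int\chi^2d\Gamma\le10\operatorname{tr}(HU)/n$. Both claims follow, using $H-\Pi=\nu\nu^T/\|\nu\|^2$ when $K=2$. ∎

### A.3 Proofs of Section 4

#### A.3.1 The clusters and their margin

Assumptions 4.1 and 4.2 are in force and $n$ is large. The positive constants $c,C$ depend only on the fixed parameters and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$. We use the Hoeffding, Bernstein, bounded differences and Gaussian concentration inequalities [5].

Put $h=(2\pi)^{-1/2}m^{-\beta/8}$, the density of $\langle X_i,u_0\rangle$ at zero given either label. Call an affine function $\ell(y)=\langle y,u\rangle-t_0$, with $\|u\|=1$, *close* if $\|u-u_0\|+|t_0|\le\log^{-4}n$.

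**Lemma A.2.** *The following hold w.o.p.*

*(a) We have $\max_i\|X_i\|\le\log n$, $\|\varepsilon\|_F^2\le Cn$ and $\|\varepsilon^Tz\|\le\sqrt n\log n$. For $l\in\{m,n\}$, both $F_l(z)$ and $F_l(\varepsilon)$ are at most $\sqrt l\log n$.*

*(b) In every interval $I$, at most $|I|n^{-c}+C\log^2n$ indices have $\|\varepsilon_i\|\ge\Delta/4$, and at most $|I|hn^{o(1)}+C\log^2n$ have $|\langle\varepsilon_i,u_0\rangle|\ge\Delta/2-1$.*

*(c) Uniformly over close $\ell$ and $0\le t\le\log^{-3}n$,*

$$\#\{i:|\ell(X_i)|\le t\}=(1+o(1))\,2nht+O(\log^3n).$$

*Proof.* Part (a) follows from sub-Gaussian tail bounds, with a union bound over intervals and over a grid of frequencies of mesh $n^{-3}$.

If $f$ has a bounded Lipschitz constant, so does $v\mapsto(\sum_{i\in I}f(v_i)^2)^{1/2}$. Evaluated at a Gaussian matrix with bounded covariance operator, this function is w.o.p. within $\log n$ of its $L^2$ norm. For (b), apply this to $\min\{1,(\|y\|-\Delta/4+1)_+\}$ and to $\min\{1,(|\langle y,u_0\rangle|-\Delta/2+2)_+\}$.

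For (c), write $X=\xi+\sqrt{c_0/2}\,E$, where $E$ has independent standard normal entries and is independent of $(z,\xi)$. Let $h_i$ be the $\mathcal N(0,c_0/2)$ density at $\langle\xi_i,u_0\rangle$. Then $\mathbb E[h_i\mid z]=h$, and $\sqrt{h_i}$ is a Lipschitz function of $\xi_i$. The preceding concentration bound gives $\sum_ih_i=(1+o(1))nh+O(\log^3n)$ w.o.p. Also $\max_i\|\xi_i\|\le\log n$ w.o.p.

Given such a $\xi$, the rows of $X$ are independent. For close $\ell$, the density of $\ell(X_i)$ satisfies

$$\text{density at }t=(1+o(1))h_i\quad\text{uniformly for }|t|\le2\log^{-3}n.\tag{2}$$

Bernstein's inequality now proves (c) on a net of mesh $n^{-3}$ in $(u,t_0,t)$. Monotonicity in $t$ and the bound on $\|X_i\|$ extend it to all values. ∎

Let $\mathcal E$ be the event of Lemma A.2, and put

$$g_n=\min\{n^{-1/3},\,(nh\log^7n)^{-1}\}.$$

Note that $ng_n\to\infty$. Call $x'$ a *neighbour* of $X$ if $\|x_i'-X_i\|\le g_n$ for every row, except possibly one row with $\|x_i'\|\le\log n$.

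Encode $\mathcal C(x')$ by a sign vector $s'$, with cluster means $c'_\pm$. Its *bisector* is

$$\ell'(y)=\Big\langle y-\frac{c'_++c'_-}2,\ \frac{c'_+-c'_-}{\|c'_+-c'_-\|}\Big\rangle.$$

Assumption 4.2 gives $s'_i\ell'(x_i')\ge0$. For $X$ itself we write $s$ and $\ell$. The next argument is of a kind familiar from analyses of Lloyd's algorithm [18].

**Lemma A.3.** *On $\mathcal E$, for every neighbour $x'$, the orientation of $s'$ can be chosen so that $s'$ differs from $z$ in at most $n^{1-c}$ places, $c'_\pm=\pm\Delta u_0/2+O(n^{-c})$, and $\ell'$ is close. Moreover, $s_i\ne z_i$ implies $\|\varepsilon_i\|\ge\Delta/4$ and $|\langle\varepsilon_i,u_0\rangle|\ge\Delta/2-1$.*

*Proof.* The partition $z$ has within-cluster sum of squares at most $Cn$ on $x'$. Assumption 4.2 then gives $\sum_i\|c'_{s'_i}-\Delta z_iu_0/2\|^2\le Cn$. All but $Cn/\Delta^2$ of these distances are below $\Delta/4$, and both labels occur among them. For a suitable orientation, the fraction $\rho$ of errors is therefore at most $C/\Delta^2$. By (a) and the Cauchy–Schwarz inequality,

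$$\|c'_\pm\mp\Delta u_0/2\|\le C(\Delta\rho+\sqrt\rho+n^{-1/3}).\tag{3}$$

This is $o(1)$, so a mislabeled non-exceptional row has $\|\varepsilon_i\|\ge\Delta/4$. By (b), $\rho\le n^{-c}$. Substituting in (3) proves the claims on $c'_\pm$ and $\ell'$. The last claim follows from $|\ell(X_i)-\langle X_i,u_0\rangle|\le1$. ∎

**Lemma A.4.** *With probability tending to one, $g(X)\ge g_n$.*

*Proof.* Work on $\mathcal E$. For a neighbour $x'$, put $D=\sup_{\|y\|\le2\log n}|\ell'(y)-\ell(y)|$. Lemma A.3 gives $D\le n^{-c}$.

A non-exceptional row with $s_i'\ne s_i$ satisfies $|\ell(X_i)|\le D+g_n$. By (c), the number $J$ of such rows is at most $3nh(D+g_n)+C\log^3n$. The cluster means of $X$ and $x'$ differ by at most $C(g_n+(J+1)\log n/n)$. Hence

$$D\le C\log^2n\,\big(g_n+h(D+g_n)+n^{-1}\log^3n\big).$$

Since $h\le n^{-c}$, this gives $D\le Cg_n\log^5n$. Put $t_n=g_n\log^6n$. If every $|\ell(X_i)|$ exceeds $t_n$, then no perturbation of all the rows by at most $g_n$ changes a label. By translation invariance, $g(X)\ge g_n$ in that case.

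Let $\ell^{(i)}$ be the bisector obtained after replacing row $i$ by zero, oriented towards $u_0$. It depends only on the other rows. On $\mathcal E$, the inequality $|\ell(X_i)|\le t_n$ implies that $\ell^{(i)}$ is close and $|\ell^{(i)}(X_i)|\le2t_n$. By (2), given $\xi$ and the other rows, this has probability at most $5h_it_n$ when $\|\xi_i\|\le\log n$. Summing over $i$ bounds the failure probability by $5nht_n+o(1)=o(1)$. ∎

#### A.3.2 Proof of Theorem 4.1(i) and (iii)

Splitting $[n]$ into intervals of length at most $2m$ shows that $F_m(Hv)\le3F_m(v)$ for any $v$. If $n_\pm$ are the cluster sizes, then

$$\nu=\frac n{2n_+n_-}Hs,\qquad \Pi X=H\big(X-s\,d^T/2\big).\tag{4}$$

Let $\beta>4$ and work on $\mathcal E$. Lemmas A.2(b) and A.3 give

$$F_m(s-z)\le m^{1-\beta/8}n^{o(1)}+C\log^2n\le\sqrt m.$$

Also $\|d\|=\Delta+o(1)$ and $\|\Pi X\|_F^2\le Cn$. By (4),

$$F_m(\nu)\le C\sqrt m\log n/n,\qquad F_m(\Pi X)\le C\sqrt m\log^2n.$$

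The same bounds hold for $\|\cdot\|_{\mathcal U}$. For $\gamma<1$ this is Lemma 3.4(i). For $\gamma=1$ it is Lemma 3.4(iii), which also gives $\theta(\mathcal P)\to1$. Thus $\hat\sigma\le C\log^2n$, and both right-hand sides in (margin) are at most $C\sqrt m\log^5n/n$. Since $g_n\ge n^c\sqrt m/n$, Lemma A.4 proves (i).

For (iii), we have $\operatorname{rad}(\nu)=O(1/n)$ on $\mathcal E$. Lemma A.4 gives $T\ge cng_n\Delta\to\infty$ with probability tending to one, and (1) applies. ∎

#### A.3.3 Proof of Theorem 4.1(ii)

Let $\phi$ be the rejection probability of a valid test. On each typical selection event, we build a mixture of null distributions that imitates (mix).

**Step 1: typical labels.** Put

$$J_1=\big\lceil\log n/\sqrt{\log\log n}\,\big\rceil,\qquad J_2=\lceil\log^2n\rceil,\qquad m'=\lfloor m/2\rfloor.$$

Extend $z$ by zero outside $[n]$. Let $B(r)=4^{-J_2}\binom{2J_2}{J_2+r}$, a probability kernel with Fourier transform $\cos^{2J_2}(\omega/2)$. For $i\in[n]$, let $\rho_i(r)=z_{i+r}+z_{i-r}$ if $1\le|r|\le m'$, and let $\rho_i(r)=0$ otherwise. Define

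$$W_i=(\rho_i*B*z)_i=\sum_{r=1}^{m'}(z_{i+r}+z_{i-r})\big((B*z)_{i+r}+(B*z)_{i-r}\big).$$

For each $r\le m'$, at least one of $i\pm r$ lies in $[n]$. Since $B\ge0$, we get $\mathbb EW_i\ge m'B(0)\ge m'/(2J_2+1)$. The variable $W_i$ depends on at most $2m$ signs, and each changes it by at most $8$. So w.o.p. all the $W_i$ are at least $m/(5\log^2n)$. Since $2^{-J_1}=n^{-o(1)}$, w.o.p. $z$ also alternates on some interval $I_0=\{j_0,\dots,j_0+J_1\}$.

Fix $z$ with these properties and with $\mathbb P(\mathcal E\mid z)\ge1-n^{-2}$. Such $z$ have total probability $1-o(1)$, and the bounds below are uniform over them. Let $P$ be the law of $X$ given $z$, and let $\mu_1=\Delta zu_0^T/2$.

Call a sign vector $s$ *good* if it agrees with $z$ on $I_0$ and differs from $z$ in at most $mn^{-c_*}$ places in every interval of length at most $2m$. Here $c_*>0$ is a small constant. Let $\mathcal E'$ be the intersection of $\mathcal E$ with $\{\max_{j\in I_0}\|\varepsilon_j\|<\Delta/4\}$. Then $P(\mathcal E')\to1$, and the output of the algorithm is good on $\mathcal E'$.

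**Step 2: a stationary covariance.** Fix a good $s$ and an index $i$. Let $A_s$ be the selection event of $s$, let $\mathcal G_\pm$ be its clusters, and put

$$\nu=\frac{\mathbf 1_{\mathcal G_+}}{n_+}-\frac{\mathbf 1_{\mathcal G_-}}{n_-},\qquad a=s_i\Big(\mathbf 1_{\{i\}}-\frac{\mathbf 1_{\mathcal G_+}}{2n_+}-\frac{\mathbf 1_{\mathcal G_-}}{2n_-}\Big).$$

The Fourier transform $\hat\rho_i$ is real and even, with $|\hat\rho_i|\le4F_m(z)\le4\sqrt m\log n$. For $|t|\le1$, let $U_t$ be the Toeplitz matrix with symbol

$$\frac{c_0}4\cos^{2J_2}(\omega/2)\Big(1+\frac{t\,\hat\rho_i(\omega)}{4\sqrt m\log n}\Big).$$

This is a non-zero trigonometric polynomial of degree less than $m$, with values in $[0,c_0/2]$. Hence $U_t\in\mathcal T(m)$ and $U_t\preceq U_0/2$.

On the window $|j-i|<m$, the vector $\nu-2z/n$ has Euclidean norm $O(n^{-c}\sqrt m/n)$. The rows of $U_t$ have norm at most one. The two averaging terms in $a$ contribute $O(\|\nu\|^2)=O(1/n)$. Therefore

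$$a^TU_t\nu=\frac{s_i\,t\,c_0W_i}{8n\sqrt m\log n}+O\big(n^{-c}\sqrt m/n\big).$$

The coefficient of $s_it$ is at least $c\sqrt m/(n\log^3n)$. By continuity, we can choose $U=U_t$ such that

$$a^TU\nu=b,\qquad b=\frac{\sqrt m}{n\log^4n}.\tag{5}$$

Let $q$ be supported on $I_0$, with $q_{j_0+r}=z_{j_0+r}2^{-J_1}\binom{J_1}r$. Then $\sum_jq_j=0$, $\sum_j|q_j|=1$ and $q_js_j\ge0$. Its Fourier transform has modulus $|\sin(\omega/2)|^{J_1}$, so

$$q^TUq\le\max_{0\le x\le1}x^{J_1}(1-x)^{J_2}\le(J_1/J_2)^{J_1}\le n^{-4}.\tag{6}$$

**Step 3: a mixture of nulls.** Put $v=\nu^TU_0\nu$ and $\bar d=\mu_1^T\nu$. Under $P$, the matrix $X^\circ=X-U_0\nu d^T/v$ is independent of $d\sim\mathcal N(\bar d,vI_p)$.

Define a finite measure $\mathsf M$ as follows. Give the unit vector $u$ the density

$$\Delta^{p-1}(2\pi v)^{-(p-1)/2}\exp\big(-\|(I-uu^T)\bar d\|^2/(2v)\big)$$

with respect to surface measure, or counting measure if $p=1$. Given $u$, draw independently

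$$x^\perp\overset{\rm law}=X^\circ(I-uu^T),\qquad\zeta\sim\mathcal N(\mu_1u,U_0-U),\qquad\eta\sim\mathcal N(0,U).$$

Set $y=\zeta+\eta$, $r=\nu^Ty$ and $x=x^\perp+yu^T$. Then $x^T\nu=ru$ and $xu=y$. The total mass of $\mathsf M$ is at most $n^p$.

Given $(u,r)$, the matrix $x-U_0\nu\,ru^T/v$ has the law of $X^\circ$, because $X^\circ u$ and $X^\circ(I-uu^T)$ are independent. The joint density of $(u,r)$ is $\Delta^{p-1}$ times the density of $d$ at $ru$. By polar coordinates, the restriction of $\mathsf M$ to $\{r>0\}$ has image

$$(\Delta/\|x^T\nu\|)^{p-1}P(dx).\tag{7}$$

The same holds for $\{r<0\}$.

Now put $\lambda=\nu^T\zeta/b$ and

$$\psi=\mathbf 1\big\{|\nu^T\zeta-\Delta|\le\sqrt\Delta,\ q^T\zeta\ge1\big\}\exp(-\lambda a^Ty).$$

On the event in the indicator, $0<\lambda\le n$. Given $u$, the variable $a^Ty$ is Gaussian with mean $O(\Delta)$ and variance $O(1)$. Hence $\mathbb E[\psi^2\mid u]\le e^{Cn^2}$. Let $Q_{s,i}$ be the image of $\psi\,\mathsf M$ under $x$. It is finite and absolutely continuous.

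Given $(u,x^\perp,\zeta)$, the exponential weight shifts the mean of $\eta$ to $-\lambda Ua$. Thus $Q_{s,i}$ is a mixture of the distributions

$$\mathcal{MN}_{n\times p}\big(x^\perp+(\zeta-\lambda Ua)u^T,\ U,\ uu^T\big).$$

Each of these satisfies (H0), because $\nu^Tx^\perp=0$ and, by (5), $\nu^T(\zeta-\lambda Ua)=0$.

Convolving $Q_{s,i}$ with $\mathcal{MN}_{n\times p}(0,U,\epsilon I_p)$ replaces $uu^T$ by a positive definite matrix, so Definition 2.1 applies to every component. By absolute continuity, the convolution converges to $Q_{s,i}$ in total variation as $\epsilon\to0$. Therefore

$$\int_{A_s}\phi\,dQ_{s,i}\le\alpha\,Q_{s,i}(A_s).\tag{8}$$

**Step 4: the clusters do not change sides.** The partition is unordered, so $A_s$ also contains configurations with $r<0$. Let $\bar y$ be the midpoint of the two cluster means of $y$. On $A_s$, Assumption 4.2 gives $r\,s_j(y_j-\bar y)\ge0$ for all $j$. In particular, $r\,a^Ty\ge0$ and $r\,q^Ty\ge0$ there.

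- If $0<r<\Delta/2$, then $\psi\le1$. Moreover $\psi\ne0$ forces $|\nu^T\eta|\ge\Delta/3$, which has probability at most $2e^{-cn\Delta^2}$.
- If $r<0$, then $\psi\ne0$ forces $q^T\eta\le-1$. By (6), this has probability at most $e^{-n^4/2}$.

In the second case, apply the Cauchy–Schwarz inequality with the bound on $\mathbb E[\psi^2\mid u]$. Altogether, the region $\{r<\Delta/2\}$ contributes at most $4^{-n}$ to $Q_{s,i}(A_s)$.

By (7), the remaining part of $Q_{s,i}$ has $P$-density

$$\Lambda_{s,i}=\mathbf 1\{\|d\|\ge\Delta/2\}\,(\Delta/\|d\|)^{p-1}\,\mathbb E[\psi\mid u,y],$$

evaluated at $u=d/\|d\|$ and $y=Xu$. On $A_s$ we have $a^Ty=|\ell(X_i)|$, and so $\Lambda_{s,i}\le2^{p-1}$.

**Step 5: the likelihood ratio.** Put $S_n=2nhb/\Delta$. This is where $\beta<4$ is used:

$$S_n\asymp\frac{m^{1/2-\beta/8}}{\Delta\log^4n}\ge n^c.$$

Define $\Lambda=S_n^{-1}\sum_i\Lambda_{s,i}$ on $A_s$ for each good $s$, and $\Lambda=0$ elsewhere. Summing (8) over $s$ and $i$ gives

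$$\mathbb E_P[\phi\Lambda]\le\alpha\,\mathbb E_P\Lambda+n2^{-n}.\tag{9}$$

Let $\lambda_\pm=(\Delta\pm\sqrt\Delta)/b$, and let $\pi_i$ be the conditional probability, given $(u,y)$, of the event in the definition of $\psi$. On $A_s$,

$$\pi_i\,e^{-\lambda_+|\ell(X_i)|}\le\mathbb E[\psi\mid u,y]\le e^{-\lambda_-|\ell(X_i)|}.$$

Since $\lambda_\pm\ge\sqrt n$, Lemma A.2(c) gives, on $\mathcal E$,

$$\sum_ie^{-\lambda_\pm|\ell(X_i)|}=\int_0^\infty\lambda_\pm e^{-\lambda_\pm t}\,\#\{i:|\ell(X_i)|\le t\}\,dt=(1+o(1))S_n.$$

Also $\|d\|=\Delta+o(1)$ on $\mathcal E$. Thus $\Lambda\le1+o(1)$ on $\mathcal E$, while $\Lambda\le2^pn$ everywhere. It follows that $\mathbb E_P\Lambda\le1+o(1)$.

Given $(u,y)$, the vector $\eta$ is Gaussian with mean $UU_0^{-1}\varepsilon u$ and covariance at most $U$. On $\mathcal E'$, this yields

$$\mathbb E[(\nu^T\eta)^2\mid u,y]\le Cn\,\nu^TU\nu\le C,\qquad \mathbb E[(q^T\eta)^2\mid u,y]\le Cn\,q^TUq=o(1).$$

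On the same event, $\nu^Ty=\Delta+o(1)$ and $q^Ty\ge\Delta/5$. Since $\zeta=y-\eta$ and $\Delta\to\infty$, we get $\min_i\pi_i\to1$. Hence $\Lambda\ge1-o(1)$ on $\mathcal E'$.

These two bounds imply $\mathbb E_P|\Lambda-1|\to0$. By (9), $\mathbb E_P\phi\le\alpha+o(1)$. Averaging over $z$ completes the proof. ∎

#### A.3.4 Proof of Theorem 4.2

*Part (i).* Let $\Omega v=Uv\Sigma$. Suppose first that $\|\Omega\|\le\tau^2$. The matrix $X'=X-\Omega Z/\tau$ is independent of $Y$. It has mean $\mu$ and covariance $\Omega+\Omega^2/\tau^2\preceq2\tau^2I$. Also $\|d-X'^T\nu\|\le\tau\|\nu\|\|Z\|$. Under (H0), the second inequality in (fission) therefore has conditional probability at most $\alpha$.

Suppose now that $\|\Omega\|>\tau^2$ and $n_b>K$. Let $f(\omega)=\sum_{|r|<m}U_{1,1+|r|}e^{\mathrm ir\omega}$, so that $\|U\|\le\max f$. For $l\in\{m,2m\}$, let $f_l(\omega)\ge0$ be the Rayleigh quotient of $(e^{\mathrm ij\omega})_{j\le l}$ for the leading $l\times l$ block of $U$. Comparing coefficients gives $f=2f_{2m}-f_m$. Hence $f_{2m}(\omega)\ge\|U\|/2$ for some $\omega$.

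The real or the imaginary part of $(e^{\mathrm ij\omega}/\sqrt{2m})_{j\le2m}$ then has quadratic form at least $\|U\|/4$. Let the columns of $V\in\mathbb R^{n\times n_b}$ be the translates of this vector to the blocks $I_j$. Let $u$ be a leading unit eigenvector of $\Sigma$. The blocks are uncorrelated, so $V^TXu$ has covariance at least $(\|\Omega\|/4)I$.

Given $Y$, the matrix $X$ is Gaussian with covariance

$$\tau^2\Omega(\Omega+\tau^2I)^{-1}\succeq\frac{\tau^2}{2\|\Omega\|}\Omega.$$

So $V^TXu$ has conditional covariance at least $(\tau^2/8)I$. It differs from $V^T\Pi Xu$ by a vector in a $Y$-measurable subspace of dimension at most $K$. Project orthogonally to this subspace. By Anderson's inequality [2], shifting a centered Gaussian vector cannot increase the probability of a centered ball. Hence $\|V^T\Pi Xu\|^2$ is stochastically at least $(\tau^2/8)\chi^2_{n_b-K}$. Since $n_b\hat f(\Pi X)\ge\|V^T\Pi Xu\|^2$, the first inequality in (fission) has conditional probability at most $\alpha$.

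*Part (ii).* The matrix $\tilde Y=Y/\sqrt{1+\tau^2}$ satisfies Assumption 4.1 with $\beta/(1+\tau^2)$ in place of $\beta$. By Lemma A.3, w.o.p. its sign vector $s$ has at most $n^{1-c}$ errors and its bisector is close. Applying (3) to the means of $X$ over these clusters gives $d=\Delta u_0+O(n^{-c})$. The second inequality in (fission) then holds with probability tending to one, because its right-hand side tends to $2\tau$ in probability.

We claim that w.o.p.

$$F_m(H(z-s))\le n^{-c}\sqrt m.\tag{10}$$

Fix a close $\ell$ and put $v_j=z_j-\operatorname{sign}\ell(\tilde Y_j)$. Given $\varepsilon$, these bounded variables are independent, with means $G(\varepsilon_j)$. The function $G$ is an affine combination of two normal distribution functions, and its gradient is bounded. When $\|\varepsilon_j\|<\Delta/4$, both $\|\nabla G(\varepsilon_j)\|$ and the conditional variance of $v_j$ are at most $n^{-c}$.

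Let $I$ be an interval of length at most $2m$. By Lemma A.2(b), w.o.p. the conditional variances and the squared gradients each sum over $I$ to at most $mn^{-c}$. Bernstein's inequality then bounds $|\sum_{j\in I}(v_j-G(\varepsilon_j))e^{\mathrm ij\omega}|$ by $n^{-c}\sqrt m$ w.o.p.

For a smooth function $\Psi$ of a standard Gaussian vector, the Maurey–Pisier inequality [20] states that $\|\Psi-\mathbb E\Psi\|_{L^r}\le C\sqrt r\,\|\nabla\Psi\|_{L^r}$ for $r\ge2$. Taking $r$ fixed and arbitrarily large gives the same w.o.p. bound for $\sum_{j\in I}(G(\varepsilon_j)-\mathbb Ev_j)e^{\mathrm ij\omega}$.

Take a union bound over intervals and over nets of mesh $n^{-3}$ in $\omega$ and $\ell$. The mean $\mathbb Ev_j$ does not depend on $j$, so $H$ removes it. By Lemma A.2(c), replacing the actual bisector by the nearest net point changes $O(\log^3n)$ signs. This proves (10).

By (4),

$$\Pi X=H\varepsilon+\frac\Delta2H(z-s)u_0^T+\frac12Hs\,(\Delta u_0-d)^T.$$

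The map $\hat f^{1/2}$ is a seminorm bounded by $F_m/\sqrt{2m}$. By (10) and Lemma A.2(a), the last two terms contribute $o(1)$ to it. So does the centering of $\varepsilon$, since $\gamma<1$. At a fixed frequency, the average defining $\hat f(\varepsilon)$ has mean at most $p/c_0$, and its square root is $n_b^{-1/2}$-Lipschitz in $\varepsilon$. As $n_b\ge n^c$, Gaussian concentration and a net of frequencies give $\hat f(\Pi X)\le p/c_0+o(1)$ w.o.p. Finally, $\chi^2_{n_b-2}(\alpha)/n_b\to1$. The first inequality in (fission) thus holds w.o.p. when $\tau^2>8p/c_0$. ∎

## References

1. O. Akgun, A. Pirotte, G. Urga, and Z. Yang. Testing clustered equal predictive ability with unknown clusters. arXiv:2507.14621, 2025.
2. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.
3. M. S. Bartlett. Periodogram analysis and continuous spectra. *Biometrika*, 37:1–16, 1950.
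4. R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, 89:1012–1016, 1994.
5. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. Y. T. Chen and L. L. Gao. Selective inference for clustering under unknown covariance. arXiv:2610.17458, 2026.
7. Y. T. Chen and D. M. Witten. Selective inference for k-means clustering. *J. Mach. Learn. Res.*, 24(152):1–41, 2023.
8. A. Dharamshi, A. Neufeld, L. L. Gao, J. Bien, and D. Witten. Decomposing Gaussians with unknown covariance. arXiv:2409.11497, 2024.
9. A. Dharamshi, R. Zou, and D. Witten. Testing hypotheses via orthogonalization. arXiv:2606.29732, 2026.
10. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
11. U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.
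12. W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
13. L. L. Gao, J. Bien, and D. Witten. Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.*, 119:332–342, 2024.
14. J. González-Delgado, M. Deronzier, J. Cortés, and P. Neuvial. Post-clustering inference under dependence. arXiv:2310.11822, 2023.
15. D. Kivaranovic and H. Leeb. A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448, 2020. (An earlier separation between randomized and non-randomized selection, for interval length with known variance.)
16. J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Ann. Statist.*, 44:907–927, 2016.
17. J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. *J. Amer. Statist. Assoc.*, 120:135–146, 2025.
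18. Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
19. Y. Miyata, T. Shiraishi, S. Nishino, and I. Takeuchi. Statistical testing framework for clustering pipelines by selective inference. arXiv:2603.18413, 2026.
20. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.
21. D. Preinerstorfer and B. M. Pötscher. On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32:261–358, 2016.
22. X. Tian and J. Taylor. Selective inference with a randomized response. *Ann. Statist.*, 46:679–710, 2018.
23. Y.-J. Yun and R. F. Barber. Selective inference for clustering with unknown variance. *Electron. J. Stat.*, 17:1923–1946, 2023.
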